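# Switchable synchrony without clustered connectivity: a sharp threshold for one inhibitory population at low drive

Claude

*Autonomous unpublished manuscript*

**Abstract.** A brief input can lastingly change the synchrony of an interneuron network when several stable states coexist. Numerical studies of the exact neural mass model for quadratic integrate-and-fire neurons with non-instantaneous inhibition found no such coexistence in a single population, and clustered connectivity was proposed to supply it. Here we prove that one population is enough. Fix any inhibitory coupling $J<0$ and synaptic time constant $\tau>0$, and let the drive $\eta>0$ be sufficiently small. With weak or absent gap junctions, a stable asynchronous state then coexists with a stable rhythm of large amplitude. Without gap junctions, this occurs for heterogeneities from the Hopf value, of order $\eta^2$, up to an explicit threshold of order $\eta^{3/2}/\ln(1/\eta)$. That threshold is asymptotically sharp: above it, and up to heterogeneity $\eta$, every solution becomes asynchronous. At any fixed fraction of it, pulses of vanishing size switch synchrony on and off. For gap junctions of strength $\gamma\sqrt\eta$ and heterogeneity of the order of the threshold, we determine all attractors away from the phase boundaries. A window with two stable rhythms exists exactly when $0<\gamma<\frac2\pi\ln I_0(2\sqrt{|J|\tau})$, where $I_0$ is the modified Bessel function.

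## I. INTRODUCTION

The timing of inhibition affects how its targets respond. In the cerebellum, for instance, synchronous Purkinje cells entrain their downstream nuclei [1]. It is therefore natural to ask which circuits can be moved into and out of synchrony by a transient input. Exact neural mass models make this question precise. They describe infinite populations of heterogeneous quadratic integrate-and-fire (QIF) neurons by a few differential equations [2], and they accommodate synaptic kinetics [3] and gap junctions [4].

For one inhibitory population with synaptic kinetics, the evidence so far has been negative. Devalle, Roxin and Montbrió [3] located the oscillatory region by computing its Hopf boundary. They saw rhythms coexist with asynchrony in conductance-based networks with strong, fast inhibition, but their simulations indicated that the neural mass model lacks this property. Ceni et al. [5] also described a supercritical onset at the Hopf boundary. Todd, Desroches, Cayco-Gajic and Gutkin [6] added gap junctions, again found no bistability, and concluded that pulses cannot synchronise a single population. With two clusters they obtained four regimes: a stable equilibrium, a stable cycle, an equilibrium together with a cycle, and two cycles.

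Bistability is known in related models. With instantaneous synapses, strong gap junctions create a small bistable region near a Takens–Bogdanov point, where there are three equilibria [4]. Coexistence has also been reported with distributed in-degrees [7], with Gaussian noise [8, 9], and in simulations of cortical interneurons [10]. To our knowledge, however, there is no theorem locating the onset of synchrony among all solutions of the three-variable model of [3, 5, 6].

In this paper we obtain such a theorem at low drive. The Hopf boundary turns out to underestimate the heterogeneity that synchrony can tolerate by an unbounded factor. All four regimes of [6] occur in one population, which has a unique equilibrium. In section II we present the model and state the results. In section III we describe the one-dimensional map behind them. The proofs are given in the Appendix.

## II. SINGLE POPULATION

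### A. The model

Consider all-to-all coupled QIF neurons with symmetric reset and unit membrane time constant. Their input currents follow a Lorentzian distribution with centre $\eta>0$ and half-width $\Delta>0$. The firing rate $r$, mean voltage $v$ and synaptic activation $s$ obey [6]

$$
\dot r=\frac\Delta\pi+2rv-gr,\qquad \dot v=v^2+\eta+Js-\pi^2r^2,\qquad \tau\dot s=r-s, \tag{1}
$$

where $g\ge0$ is the electrical coupling and $J<0$ the chemical coupling. All our results concern (1), on the phase space $r>0$, $s\ge0$. With $R=\pi r$, $S=\pi s$ and $K=|J|/\pi$, it reads

$$
\dot R=\Delta+(2v-g)R,\qquad \dot v=v^2-R^2+\eta-KS,\qquad \tau\dot S=R-S. \tag{2}
$$

We fix $J$ and $\tau$ arbitrarily and set

$$
\Lambda=I_0\big(2\sqrt{|J|\tau}\big)=\sum_{n\ge0}\frac{(|J|\tau)^n}{(n!)^2}>1.
$$

We also use the rescaled parameters

$$
\varepsilon=\sqrt\eta,\qquad L=\ln\frac1\varepsilon,\qquad \gamma=\frac g\varepsilon,\qquad \beta=\frac{K\Delta L}{\varepsilon^3},
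$$

$$
q=e^{-\pi\gamma},\qquad b=2\beta\int_0^\pi e^{-\gamma t}\sin^2t\,dt .
$$

In every regime below, (1) has exactly one equilibrium, the asynchronous state, and the cycles we describe have period $(\pi+o(1))/\sqrt\eta$. The integral of $r$ over a period is the mean number of spikes per neuron. We call a cycle *full* if this number tends to $1$ as $\eta\to0$, and *sparse* if it tends to $0$. *Stable* means exponentially attracting.

### B. Synchrony persists far beyond the Hopf bifurcation

Define

$$
\Delta_H=\frac{\pi\tau\eta^2}{|J|},\qquad 
\Delta_c=\frac{\Lambda-1}{\Lambda+1}\cdot\frac{2\,\eta^{3/2}}{|J|\ln(1/\eta)} . \tag{3}
$$

For $g=0$, $\Delta_H$ is the leading-order Hopf value, above which the equilibrium is stable. Note that $\Delta_c/\Delta_H\to\infty$ as $\eta\to0$.

**Theorem 1.** *Fix $J<0$, $\tau>0$ and $\theta\in(0,\frac12)$. The following hold for all sufficiently small $\eta>0$.*

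*(a) If $0<\Delta\le(1-\theta)\Delta_c$ and $0\le g\le2\tau\eta\,\Delta/\Delta_H$, there is a stable full cycle. If moreover*

$$
g\le2\tau\eta\,\big[(1-\theta)\Delta/\Delta_H-1\big],
$$

*the equilibrium is also stable.*

*(b) If $g=0$ and $(1+\theta)\Delta_c\le\Delta\le\eta$, every solution converges to the equilibrium.*

*(c) If $g=0$ and $\theta\Delta_c\le\Delta\le(1-\theta)\Delta_c$, there are exactly two cycles, the stable one and a saddle. Every solution converges to one of them or to the equilibrium.*

### C. Gap junctions create a second rhythm

Stronger electrical coupling destabilises the equilibrium. To describe the outcome, let

$$
b_c=\frac{(\Lambda-\sqrt q)^2}{\Lambda^2-1}\ \text{ if } q\Lambda^2>1,\qquad b_c=1-q\ \text{ otherwise}. \tag{4}
$$

**Theorem 2.** *Fix $J<0$, $\tau>0$, $\gamma>0$ and $b>0$ with $b\notin\{1-q,b_c\}$, and let these values determine $g$ and $\Delta$. For all sufficiently small $\eta>0$, the equilibrium is unstable, and every solution outside its one-dimensional stable manifold converges to a cycle. The complete list of cycles is:*

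*(a) one stable full cycle, if $b<1-q$;*

*(b) one stable full cycle, one stable sparse cycle and one saddle cycle, if $1-q<b<b_c$;*

*(c) one stable sparse cycle, if $b>b_c$.*

*The interval in (b) is nonempty exactly when $\gamma<\frac2\pi\ln\Lambda$.*

### D. Small pulses switch synchrony on and off

By a pulse of size $P$ we mean an impulsive current, common to all neurons, that replaces $v$ by $v+P$.

**Theorem 3.** *Let $g=0$ and fix $J<0$, $\tau>0$ and $\Delta/\Delta_c\in(0,1)$. Put*

$$
w_u=\frac12\left(1+b+\sqrt{(1+b)^2-\frac{4b\Lambda^2}{\Lambda^2-1}}\right). \tag{5}
$$

*(a) Fix $\alpha>0$ and apply a pulse of size $\alpha\sqrt{\eta\ln(1/\eta)}$ at the equilibrium. For small $\eta$, the solution converges to the stable cycle if $\alpha^2w_u>1$, and back to the equilibrium if $\alpha^2w_u<1$.*

*(b) Fix a sufficiently large $A$. On the stable cycle, apply a pulse of size $-A\sqrt\eta$ during the slow rise of $v$, at any moment when $|v-A\sqrt\eta|\le\sqrt\eta$. For small $\eta$, the solution converges to the equilibrium.*

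Basins of attraction are open, so sufficiently short rectangular currents with the same integrals have the same effects.

### E. Summary of dynamical regimes

The table summarises Theorems 1 and 2, with the inequalities understood up to the margins stated there.

| Electrical coupling | Heterogeneity | Stable states |
|---|---|---|
| $g=0$ | $\Delta_c<\Delta\le\eta$ | equilibrium only |
| zero or weak | $\Delta_H<\Delta<\Delta_c$ | at least the equilibrium and a full cycle |
| fixed $\gamma>0$ | $b<1-q$ | full cycle only |
| fixed $\gamma>0$ | $1-q<b<b_c$ | full cycle and sparse cycle |
| fixed $\gamma>0$ | $b>b_c$ | sparse cycle only |

## III. THE RETURN MAP

### A. Evolution of the spread of spike times

The voltages have a Lorentzian distribution with centre $v$ and half-width $R$. When it is narrow, $R/(v^2+\eta)$ measures the spread of the coming spike times. Let $w$ be this spread, in units of $1/(2KL)$, as the population approaches a volley. We prove in Appendix F that successive values of $w$ are governed, as $\eta\to0$, by

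$$
\Phi(w)=qV(w)+b,\qquad 
V(w)=\begin{cases}\dfrac{w}{\Lambda^2-(\Lambda^2-1)w},&0\le w\le1,\\[2mm] w,&w\ge1.\end{cases} \tag{6}
$$

Between volleys, gap junctions multiply the spread by $q$ and heterogeneity adds $b$. The function $V$ describes inhibition. If $w>1$, the earliest spikes stop the volley, and the spread is unchanged to leading order. If $w<1$, the population fires before it can be stopped, and the shared inhibition that follows compresses the spread. This compression needs a narrow distribution, so it is invisible to a linearisation at the asynchronous state.

### B. Fixed points

Fixed points of the increasing map $\Phi$ solve $\psi(w)=b$, where $\psi(w)=w-qV(w)$. On $[0,1]$, $\psi$ is strictly concave, with

$$
\psi(0)=0,\qquad\psi'(0)>0,\qquad\psi(1)=1-q,\qquad\psi'(1^-)=1-q\Lambda^2 .
$$

If $q\Lambda^2>1$, its maximum is attained at $(\Lambda^2-\Lambda\sqrt q)/(\Lambda^2-1)<1$. Otherwise it is attained at $1$. In both cases the maximum is $b_c$. On $[1,\infty)$ we have $\psi(w)=(1-q)w$. For $b\notin\{1-q,b_c\}$, the fixed points are therefore:

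- a point $w_s<1$ with $0<\Phi'<1$, when $b<b_c$;
- a point $w_u\in(w_s,1)$ with $\Phi'>1$, when $1-q<b<b_c$;
- the point $b/(1-q)>1$ with $\Phi'=q$, when $q<1$ and $b>1-q$.

For $g=0$ we have $q=1$, $b=\pi\beta$ and $b_c=(\Lambda-1)/(\Lambda+1)$. Then $b/b_c=\Delta/\Delta_c$, and $w_u$ is given by (5).

## IV. DISCUSSION

We have shown that the neural mass model needs no clusters to support switchable synchrony. At low drive, one population can be synchronised by an excitatory pulse and desynchronised by an inhibitory one, which is the operation proposed for cerebellar interneurons in [6]. In this regime the bistability comes from synaptic kinetics. Moderate gap junctions turn the asynchronous state into a sparse rhythm, and stronger ones close the window of coexistence.

Equation (1) is unchanged if $r,v,s,g,J,1/\tau$ and $1/t$ are multiplied by one factor and $\eta,\Delta$ by its square. Low drive is thus equivalent to unit drive with strong, fast inhibition and fixed $|J|\tau$. This is the kind of regime in which conductance-based networks showed coexistence in [3]. The exact QIF model therefore has this feature too, and its oscillatory region is larger than the region enclosed by its Hopf curve.

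Our results are asymptotic. They give no explicit bound on how small $\eta$ must be, and they do not conflict with the computations of [6] at unit drive. They also leave open the dynamics on the phase boundaries, a complete classification for $\gamma$ tending to zero through positive values, and the behaviour of finite networks. The logarithm in (3) arises from the early spikes in the Lorentzian tail, so other current distributions may have other thresholds.

## V. APPENDIX

Throughout, $\varepsilon$ is small, $0<\Delta\le\eta$, and $\gamma$ lies in a fixed bounded interval. Constants $c,C>0$ may depend on $J$, $\tau$ and on bounds declared fixed. Limits as $\varepsilon\to0$ are uniform under such bounds. We write $M=\Lambda^2$.

### A. Preliminary bounds and the equilibrium

**Lemma 1.** *Solutions exist for all $t\ge0$. For every ball $\mathcal B$ centred at the origin there is $c>0$ such that, for small $\varepsilon$, every solution stays in $\mathcal B$ during some time interval of length $c/\varepsilon$.*

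*Proof.* The variable $z=v+iR$ obeys $\dot z=z^2+\eta-KS+i(\Delta-gR)$. For $a>0$, the angle $\Theta_a=\arg(z+ia)\in(0,\pi)$ satisfies

$$
\dot\Theta_a=R-a+\frac{(a^2-\eta+KS)(R+a)+(\Delta-gR)v}{|z+ia|^2}.
$$

Taking $a=\varepsilon$ gives $\dot\Theta_\varepsilon\ge R-C\varepsilon$. Hence $\int R\,dt\le\pi+C\varepsilon T$ over any interval of length $T$. It follows that $S$ is bounded, and is eventually below a constant independent of the solution.

The function $N=(v^2+R^2+\eta)/R$ has compact sublevel sets in $R>0$, and

$$
\dot N=-2Kv\frac SR+\Big(g-\frac\Delta R\Big)N+2(\Delta-gR). \tag{7}
$$

The right-hand side is at most $(KS/\varepsilon+g)N+2\Delta$, which proves global existence.

Taking $a=1$ gives $\dot\Theta_1=R-\chi+O(S+\varepsilon)$, where $\chi=(v^2+R^2+R)/|z+i|^2$. On a late interval of length $1/\varepsilon$, the integrals of $R$, of $S=R-\tau\dot S$, and hence of $\chi$ are $O(1)$. The time spent outside $\frac12\mathcal B$ is therefore $O(1)$. Each passage from $\frac12\mathcal B$ to $\partial\mathcal B$ takes a time bounded below, so there are $O(1)$ such passages. The claim follows. ∎

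Equilibria correspond to roots of

$$
KR+R^2-\tfrac14(g-\Delta/R)^2=\eta .
$$

For $g=0$ the left-hand side increases from $-\infty$ to $\infty$. For bounded $\beta$, every root has $R\ge\eta/(2K)$, and on that range the derivative is at least $K-g\Delta/(2R^2)\ge K(1-2\gamma\beta/L)>0$. So the equilibrium is unique in both cases. For bounded $\beta$ it satisfies

$$
KR_*=(\eta+g^2/4)(1+o(1)).
$$

Put $\lambda=1/\tau$, $a_1=2\Delta/R_*-g$ and $a_0=(\Delta/R_*)(\Delta/R_*-g)+4R_*^2$. The characteristic polynomial is

$$
(X+\lambda)(X^2+a_1X+a_0)+2K\lambda R_* .
$$

For bounded $\beta$, its quadratic and constant coefficients are positive. By the Routh–Hurwitz criterion, stability is equivalent to $a_1(a_0+\lambda a_1+\lambda^2)>2K\lambda R_*$, that is,

$$
2\Delta/R_*-g>2\tau KR_*(1+o(1)). \tag{8}
$$

### B. Reduction to a planar system near the origin

We use the centre manifold theorem with its stable foliation [11, 12]. Suppose that a smooth vector field has an equilibrium whose eigenvalues have zero or negative real parts. Cut off the nonlinear terms outside a sufficiently small ball. Then the orbits that grow more slowly than a small fixed exponential rate, in both time directions, form a $C^4$ centre manifold. The classes of points whose forward orbits approach one another faster than that rate form a $C^4$ invariant foliation over this manifold.

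**Lemma 2.** *Near the origin, for small $(\eta,g,\Delta)$, there are coordinates*

$$
\xi=S-h(R,v),\qquad \hat R=R+\xi\,(RB_1+\Delta B_2),\qquad \hat v=v+\xi B_3, \tag{9}
$$

*in which $\dot\xi=-(1/\tau-Kh_v)\xi$ and $(\hat R,\hat v)$ solves the planar system*

$$
\dot R=\Delta+(2v-g)R,\qquad \dot v=v^2-R^2+\eta-Kh(R,v). \tag{10}
$$

*Here $h=Rh_1+\Delta h_2$. The functions $h_i,B_i$ are $C^2$ in the variables and parameters, and $h_1=1$ when all of these vanish.*

*Proof.* Adjoin $\eta,g,\Delta$ to (2) as constant variables. The origin has one eigenvalue $-1/\tau$, and the others vanish. The centre manifold is a graph $S=h=R-\tau\Delta+\cdots$. Let $(\hat R,\hat v)$ be the base point of the leaf through $(R,v,S)$. Invariance of the manifold and of the foliation gives the stated equations.

Multiplying the nonlinear terms by a cutoff preserves the invariant subspaces $\{R=\Delta=S=0\}$ and $\{R=\Delta=0\}$. Orbits in the first grow at most linearly, so it lies in the centre manifold. The second has its own one-dimensional stable leaves, which are therefore leaves of the full system. Thus $h$ and $\hat R$ vanish when $R=\Delta=0$. Also $(\hat R,\hat v)=(R,v)$ when $\xi=0$. Taylor's formula with integral remainder gives the factorisations. ∎

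Fix a small $\mu>0$ and let $U=\{|\hat R|,|\hat v|,|\xi|\le\mu\}$. In $U$, $\xi$ decays at rate at least $1/(2\tau)$. We drop the hats when working with (10), and set

$$
Q=\{0<R\le\mu,\ |v|\le\mu\},\qquad D=v^2+KR,\qquad \nu=\max\{\varepsilon,(K\Delta)^{1/3}\}.
$$

For bounded $\beta$ we have $\nu=\varepsilon$. Note that $h_v=O(R+\Delta)$.

**Lemma 3.** *For large $A$, an orbit segment of (10) in $Q\cap\{D\ge A^2\nu^2\}$ lasts at most $8/(A\nu)$ and satisfies $\int D\,dt\le16\sqrt{\max D}$. Moreover, there is a constant $A_0$ such that every solution of (2) lies at some time in $U$ with $\hat R>0$ and $D\le A_0^2\nu^2$.*

*Proof.* Let $F=-v/D$, so that $F_v=(v^2-KR)/D^2$ and $F_R=Kv/D^2$. We have $\dot v=v^2-KR+O(\eta+\Delta+\mu R)$ and $\dot R=2vR+\Delta-gR$. Therefore

$$
\dot F=\frac{v^4+K^2R^2}{D^2}+O\Big(\mu+\frac{\eta+\Delta}D+\frac\Delta{D^{3/2}}+\frac g{\sqrt D}\Big).
$$

The first term is at least $\frac12$ and the error is $O(\mu+1/A)$, so $\dot F\ge\frac14$. Since $|F|\le D^{-1/2}$, the duration is at most $8/(A\nu)$. Likewise,

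$$
\int D\,dt\le4\int_{\mathbb R}\min(\max D,F^{-2})\,dF=16\sqrt{\max D}.
$$

By Lemma 1, each solution stays in $U$ for a time $c/\varepsilon$. After one unit of this time $R\ge\Delta/2$, so $\hat R>0$ by (9). If $A_0$ is large, the duration bound forces a visit to $D\le A_0^2\nu^2$. ∎

### C. The slow phase and an almost conserved energy

From here to the end of Appendix F, $\beta$ is bounded above, but may be arbitrarily small. For (10), set

$$
W=\frac R{v^2+\eta},\qquad \omega=2KLW,\qquad k=\frac{R^2+Kh}{v^2+\eta}.
$$

Then

$$
\dot v=(v^2+\eta)(1-k),\qquad \dot W=\frac\Delta{v^2+\eta}-gW+2vWk. \tag{11}
$$

Suppose that $|v|\le A\varepsilon$ for a fixed $A$ and that $\omega$ is bounded. Then $k$ and $\partial_\omega k$ are $O(1/L)$. Writing $v=\varepsilon\tan\vartheta$, we obtain $\dot\vartheta=\varepsilon(1+O(1/L))$ and

$$
\frac{d\omega}{d\vartheta}=2\beta\cos^2\vartheta-\gamma\omega+O\Big(\frac{\beta+\omega}L\Big). \tag{12}
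$$

The $\omega$-derivative of the error is $O(1/L)$. Without the error, the flow of (12) from $-\pi/2$ to $\pi/2$ is $\omega\mapsto q\omega+b$.

Outside this slow phase we use the energy

$$
Y=\frac{N+K\ln(KR/\eta)}{2KL}=1+\frac{N+K\ln(KR)}{2KL},\qquad N=\frac1W+R. \tag{13}
$$

Since $N\ge\eta/R$, we have $2KLY\ge N-K\ln(N/K)\ge\max(K,N/2)$. Consequently

$$
N\le4KLY,\qquad \Delta/R\le4\beta\varepsilon Y,\qquad KR\le\varepsilon^{2-2Y},\qquad v^2\le NR. \tag{14}
$$

In the range of (12), $Y=(1+o(1))/\omega$. Conversely, if $D\le A^2\eta$ and $Y\ge y>0$ for fixed $A$ and $y$, then $\omega\le2/y$ for small $\varepsilon$.

From (7), with $h$ in place of $S$,

$$
2KL\,\dot Y=(g-\Delta/R)(N-K)+2(\Delta-gR)+2Kv(1-h/R).
$$

While $\beta Y$ is bounded, (14) gives $\Delta/R=O(\varepsilon)$, and so $1-h/R=O(|v|+R+\varepsilon)$. If also $D\ge A^2\eta$, then $|\dot Y|\le C(\varepsilon Y+D/L)$, with $C$ independent of $A$.

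Fix $y_0,C_1>0$. Consider a segment in $Q\cap\{D\ge A^2\eta\}$ that starts with $Y=y\ge y_0$ and $\beta y\le C_1$. As long as $\beta Y\le2C_1$, Lemma 3 and Gronwall's inequality give

$$
Y=y\,\big(1+O(1/A)+O(1/L)\big). \tag{15}
$$

For large $A$ this prevents $\beta Y$ from reaching $2C_1$. Hence (15) holds on the whole segment.

### D. The volley

**Lemma 4.** *Let $\ell\to\infty$ and $\eta,g,\ell\Delta\to0$. Start a solution of (2) at $\hat v=\mu$, $1/W=\ell m_0$, $\xi=\xi_0$, with $(m_0,\xi_0)$ in a fixed small neighbourhood of $(1,0)$. After a bounded time it crosses a fixed section $\hat v=-\mu_1<0$ inside $U$, with $1/W=\ell m_1$ and $\xi=\xi_1$. The map $(m_0,\xi_0)\mapsto(m_1,\xi_1)$ converges in $C^1$, and its limit satisfies $m_1=Mm_0$ when $\xi_0=0$. Along the passage, $\int R\,dt\to\pi$.*

*Proof.* In the original variables of (2), put

$$
m=\frac{v^2+R^2}{\ell R},\qquad u=-\frac v{\ell R},\qquad p=u^2+\ell^{-2},
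$$

so that $R=m/(\ell p)$ and $v=-mu/p$. Also put

$$
\tilde S=S-\frac1\tau\Big(\frac\pi2+\arctan\ell u\Big),\qquad H=KS-\eta,\qquad \kappa=\frac{\ell\Delta p}m-g .
$$

Direct differentiation gives

$$
\dot u=m+\frac{Hp}m-\kappa u,\qquad 
\dot m=2Hu-\kappa m\,\frac{u^2-\ell^{-2}}p,\qquad 
\tau\dot{\tilde S}=-S-\frac H{\ell m}+\frac{\kappa u}{\ell p}. \tag{16}
$$

Here $|u/(\ell p)|\le\frac12$. Take $u$ as the independent variable, on a compact set where $m$ and $\dot u$ are bounded below. The right-hand sides, and their first two derivatives in $(m,\tilde S)$, are uniformly bounded and converge for every $u\ne0$. By dominated convergence and Gronwall's inequality, the solutions and their variational equations converge uniformly. Transition maps between transversals lying in $u<0$ and in $u>0$ therefore converge in $C^1$.

The limiting system is

$$
\dot u=m+KSu^2/m,\qquad \dot m=2KSu,\qquad \tau\dot S=-S,
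$$

with a jump of $\pi/\tau$ in $S$ at $u=0$. Away from $u=0$, the changes of variables between $(u,m,\tilde S)$, $(\ell R,v,S)$ and $(\ell\hat R,\hat v,\xi)$ converge in $C^1$ to diffeomorphisms, by (9). In the limit, $\xi=S$.

If $\xi_0=0$, the limiting solution has $S=0$ and $m=m_0$ until $u=0$. Measuring time from that moment, it is then given by $u=x\dot x$ and $m=\dot x^2$, where

$$
\ddot x=\frac{|J|}\tau e^{-t/\tau}x,\qquad x(0)=0,\quad\dot x(0)=\sqrt{m_0}.
$$

In particular $\dot u\ge m\ge m_0$, as required above. A second solution of this linear equation is

$$
\varphi(t)=\sum_{n\ge0}\frac{(|J|\tau)^ne^{-nt/\tau}}{(n!)^2}.
$$

The Wronskian $\dot x\varphi-x\dot\varphi$ equals $\Lambda\sqrt{m_0}$, so $x=\Lambda\sqrt{m_0}\,\varphi\int_0^t\varphi^{-2}$. Since $\varphi\to1$ and $\dot\varphi\to0$ exponentially, we get $m\to Mm_0$ and $v=-\dot x/x\sim-1/t$.

The limiting solution thus enters $U$ and stays there. In $U$ it obeys $\dot{\hat v}=\hat v^2$ and $(\ell\hat R)^{\cdot}=2\hat v\,\ell\hat R$. It crosses $\hat v=-\mu_1$ transversally for small $\mu_1$, and $1/(\ell W)=\hat v^2/(\ell\hat R)$ is constant. By (9) and the exponential decay of $\xi$, the ratio of this constant to $m=v^2/(\ell R)$ tends to $1$ as $t\to\infty$. The constant is therefore $Mm_0$.

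Finally, (16) gives $R=\frac d{dt}\arctan\ell u+o(1)$ uniformly, so $\int R\,dt\to\pi$. ∎

### E. The fast phase at every energy

We write $o_A(1)$ for an error that tends to zero when first $\varepsilon\to0$ and then $A\to\infty$. Let

$$
G(y)=y+(M-1)\max(y-1,0),\qquad\text{so that}\quad V(w)=1/G(1/w).
$$

**Lemma 5.** *Fix $y_0,C_1>0$ and let $A$ be large. Let a solution start in $U$ with $\hat R>0$, $\hat v\ge A\varepsilon$, $\xi=o(1)$ and $Y=y$, where $y\ge y_0$ and $\beta y\le C_1$. Within time $O(1/(A\varepsilon))$ it reaches $\hat v=-A\varepsilon$ in $U$, with*

$$
1/\omega=G(y)\,(1+o_A(1)).
$$

*Proof.* Follow the planar orbit while $D\ge A^2\eta$. At a point with $D=A^2\eta$ and $Y\ge y_0/2$, $\omega$ is bounded and $|v|=A\varepsilon(1+o(1))$. If $v>0$ there, both $v$ and $R$ are increasing. The orbit can therefore arrive at $D=A^2\eta$ only with $v<0$, just after crossing $v=-A\varepsilon$ in the range of (12). It suffices to compute $Y$ at that crossing. Fix a small $\rho>0$. By Lemma 3, there are three cases.

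*Case 1: the orbit reaches $D=A^2\eta$ without meeting $\partial Q$.* It then crosses $v=0$ with $KR\ge A^2\eta$. There $N$ is bounded, so $Y\le1+O(1/L)$ by (13). By (15), $y\le1+o_A(1)$, and the final energy is $y(1+o_A(1))$. This is the claim.

*Case 2: the orbit meets $\partial Q$ with $R\ge\rho$.* Consider the limiting solution of (2), with $\eta=g=\Delta=0$, that starts at such a point with $\xi=0$. It has $S>0$. The classical substitution $x=R^{-1/2}$ (see [13]) gives

$$
\ddot x=x^{-3}+KSx,\qquad v=-\dot x/x .
$$

Thus $\dot x$ increases. It becomes positive, since otherwise $x$ would be bounded and $\ddot x$ bounded below. Hence $R,S\to0$, and eventually $v<0$. The equation $\dot v=v^2-R^2-KS$ then gives $v\to0$ and $|v|\ge1/(t+C)$.

As $R$ is eventually decreasing, eventually $S\ge R/2$, and so $\ddot x\ge K/(2x)$. If $\dot x$ were bounded, the integral of $1/x$ would diverge, a contradiction. Therefore $R/v^2=\dot x^{-2}\to0$. By (9) and the exponential decay of $\xi$, this solution reaches the interior of $U$ with $\hat v<0$ and $0<KW<\frac18$.

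The possible starting points form a compact set. By continuous dependence, the actual solution reaches a compact subset of the same open region after a bounded time, with bounds depending only on $\rho$. By (13), $Y=1+o(1)$ both at departure and at return.

*Case 3: the orbit meets $\partial Q$ with $R<\rho$.* Then $\dot v>0$, so $v=\mu$. Put $\ell=1/W\ge\mu^2/\rho$. By (14), $\ell\Delta=O(\varepsilon^3)$, so Lemma 4 applies. By (13), $2KL(Y-1)=1/W+O(\ln\ell)$ at both ends of the volley. Hence $Y-1$ is positive and is multiplied by a factor that is arbitrarily close to $M$ when $\rho$ and $\varepsilon$ are small. Again the solution returns with $\hat v<0$ and $KW<\frac18$.

It remains to follow the orbit after its return in Cases 2 and 3. Estimate (15) applies again, with a larger $C_1$, and $\Delta/R=O(\varepsilon)$. While $v<0$ and $KW\le\frac14$, we have $0<k\le\frac12$. By (11), $v$ then increases and $(\ln W)^{\cdot}\le C\varepsilon$. By Lemma 3, $W$ grows by a factor of at most $1+O(1/A)$. The orbit therefore stays in $Q$ until $D=A^2\eta$. Combining the two uses of (15), and taking $\rho$ arbitrarily small, proves the lemma. ∎

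### F. Convergence of the return map

Let $\Sigma=\{\hat v=0,\ 0<K\hat R<\eta/2\}\cap U$. On $\Sigma$ we use the coordinates $(w,\xi)$, where

$$
w=\sqrt q\,\omega+2\beta\int_0^{\pi/2}e^{-\gamma t}\sin^2t\,dt .
$$

This is the value at $\vartheta=\pi/2$ of the solution of the linear part of (12). In particular $w\ge c\beta$.

**Proposition 6.** *Fix $\Omega,A_1,\theta>0$ and upper bounds on $\beta$ and $\gamma$. The following hold uniformly as $\varepsilon\to0$.*

*(i) A solution starting on $\Sigma$ with $\omega\le\Omega$ returns to $\Sigma$ after time $(\pi+o(1))/\varepsilon$, at a point with*

$$
\ln w_1=\ln\Phi(w)+o(1),\qquad\xi_1=o(1).
$$

*(ii) For $|w-1|\ge\theta$, these errors also tend to zero in $C^1$ with respect to $(\ln w,\xi)$. The integral of $r$ over the return tends to $1$ for $w\le1-\theta$, and to $0$ for $w\ge1+\theta$.*

*(iii) A solution in $U$ with $|\hat v|\le A_1\varepsilon$ and $0<\omega\le\Omega$ later meets $\Sigma$ with $\omega$ bounded.*

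*Proof.* (i) Fix a large $A$. By (12), the solution reaches $v=A\varepsilon$ with $\omega=w(1+o_A(1))$ and with $\xi$ exponentially small. Since $w\ge c\beta$, Lemma 5 applies with $y_0,C_1$ independent of $A$. It brings the solution to $v=-A\varepsilon$ with $\omega=V(w)(1+o_A(1))$. Equation (12) then brings it to $\Sigma$ with

$$
w_1=(qV(w)+b)(1+o_A(1)).
$$

The total time is $(\pi+o_A(1))/\varepsilon$. Letting $A\to\infty$ proves (i).

(iii) If $v\le0$, use (12). Otherwise follow (12) up to $v=A\varepsilon$, with $A\ge2A_1$. There $\omega\ge c\beta$, with $c$ depending on $A_1$ but not on $A$. Continue as in (i).

(ii) With respect to the area form $R^{-2}dR\wedge dv$, the divergence of (10) is

$$
\operatorname{div}=g-2\Delta/R-Kh_v. \tag{17}
$$

The flux through a line $v=\text{const}$ is $(1-k)\,|d(1/W)|$. By Liouville's formula, a planar transition between two such lines, both crossed with $\dot v>0$, has derivative

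$$
\frac{d(1/W_{\rm out})}{d(1/W_{\rm in})}=\frac{1-k_{\rm in}}{1-k_{\rm out}}\exp\int\operatorname{div}\,dt .
$$

On the planar pieces in Lemma 5, the integral is $O(1/A)+O(\int R\,dt)$.

If $w\ge1+\theta$, then $Y\le1-c$ by (15). By (14), $\max D\to0$. So Case 1 occurs, and $\int R\,dt\to0$ by Lemma 3.

If $w\le1-\theta$, then $Y\ge1+c$. By (13), $W=O(1/L)$ on the planar pieces. So Case 3 occurs with $\ell\to\infty$, and Lemma 3 gives $\int R\,dt=O(1/L)$ on those pieces.

In both cases $k=o(1)$ on the sections. Each of these planar transitions therefore has derivative $1+o_A(1)$ in the coordinate $1/W$. By Lemma 4, the volley, when present, contributes the factor $M+o(1)$. The derivative of the fast phase in the coordinate $1/\omega$ is thus $G'(1/w)+o_A(1)$. Differentiating (12) and composing gives $\partial w_1/\partial w=\Phi'(w)+o_A(1)$, apart from terms that pass through $\xi$. As $w/\Phi(w)\le M/q$, the same estimate holds in logarithmic coordinates.

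To bound the remaining terms, note that the Jacobian of (10) has entries $O(\mu)$, except for one bounded off-diagonal entry. Planar variations therefore grow at most like $Ce^{C\sqrt\mu\,t}$. Since $\xi$ decays at rate at least $1/(2\tau)$ and $\mu$ is small, $\xi$ and its first variations are $O(e^{-t/(4\tau)})$ after a time $t$ in $U$. The solution spends a time at least $c/\varepsilon$ in $U$ both before and after any volley. Variations of the crossing times cost a factor $O(1/\eta)$, because $\dot v\ge\eta/2$ on the sections. The volley has bounded derivatives in $(\ln W,\xi)$ by Lemma 4. Hence all terms passing through $\xi$ are $O(e^{-c/\varepsilon})$.

Finally, the slow phase contributes $o(1)$ to $\int R\,dt$, and a volley contributes $\pi+o(1)$. This gives the spike counts. ∎

### G. A trapping region for the asynchronous state

Now let $g=0$ and $\beta\ge\beta_0$ for a fixed $\beta_0>0$. The only upper bound on the heterogeneity is $\Delta\le\eta$, so $\nu\le C\varepsilon^{2/3}$. In the planar system, put

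$$
x=\frac\nu{\sqrt{KR}},\qquad \delta=\frac{K\Delta}{\nu^3}=\min\Big(1,\frac\beta L\Big),\qquad \tilde\eta=\frac\eta{\nu^2}.
$$

Note that $\max(\tilde\eta,\delta)=1$.

**Lemma 7.** *For each $A_1\ge1$ there is $c_0>0$, depending only on $A_1$, with the following property for small $\varepsilon$. A solution that lies in $U$ at some time with*

$$
|\hat v|\le A_1\nu,\qquad 0<K\hat R\le A_1^2\nu^2,\qquad x^2+\delta^2x^6\le c_0L
$$

*converges to the equilibrium.*

*Proof.* Let primes denote derivatives with respect to $\nu t$. Then $x'=-x(v/\nu+\delta x^2/2)$, which vanishes at $v_0=-\Delta/(2R)$. Write $h(R,v)=h(R,v_0)+(v-v_0)\bar h$, where $\bar h=O(R+\Delta)$. As long as $R,|v|,|v_0|\le\mu$, system (10) becomes

$$
x''+fx'+\tilde\eta x+\frac{\delta^2x^5}4-\frac{\sigma(x)}x=0,
$$

$$
f=\frac{2\Delta/R+K\bar h}\nu,\qquad \sigma=\frac{R^2+Kh(R,v_0)}{KR}\in[\tfrac12,2].
$$

The function

$$
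E=\frac{x'^2}2+\int_1^x\Big(\tilde\eta y+\frac{\delta^2y^5}4-\frac{\sigma(y)}y\Big)dy
$$

satisfies $E'=-fx'^2$. Initially $E\le(A_1^2+1)c_0L+2\ln A_1$, which is below $L/100$ if $c_0=1/(200(A_1^2+1))$.

The integral in $E$ is at least $\frac12\ln(1/x)-1$ for $x\le1$, and at least $cx^2-C$ for $x\ge1$. On $\{E\le L/100\}$ we therefore have $x\ge c\varepsilon^{1/50}$ and $x^2+x'^2\le CL$. It follows that $R$, $v$ and $v_0$ tend to zero uniformly on this set, and that

$$
R^2/\Delta\le C\nu\,\varepsilon^{-2/25}/\delta\to0 .
$$

So the set is compact, lies in the interior of the domain of validity, and has $f>0$. It is forward invariant. By LaSalle's principle, the planar orbit converges to the unique equilibrium. Since $\xi\to0$, so does the solution. ∎

### H. Proofs of the theorems

We first record what Proposition 6 implies near a fixed point $w_*\ne1$ of $\Phi$. In a small fixed box around $(\ln w_*,0)$, the return map is $C^1$-close to $(\ln w,\xi)\mapsto(\ln\Phi(w),0)$. If $\Phi'(w_*)<1$, it is a contraction of the box, which yields one stable cycle. If $\Phi'(w_*)>1$, it has a unique hyperbolic fixed point there, which yields a saddle cycle, and every orbit that stays in the box converges to it. By part (ii), a cycle is full if $w_*<1$ and sparse if $w_*>1$.

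Suppose also that $b$ stays away from $0$, $1-q$ and $b_c$. On bounded sets outside these boxes, $|\Phi(w)-w|$ is then bounded below. Since $\Phi$ is increasing, part (i) shows that every orbit whose returns all satisfy $\omega\le\Omega$ eventually stays in one box. It therefore converges to the corresponding cycle.

*Proof of Theorem 1.* (a) Here $\beta$ is bounded and $\gamma\le2\beta/L\to0$. Hence $q\to1$ and $b\le(1-\theta/2)b_c$. Both $w_s$ and $\Phi'(w_s)$ stay bounded away from $1$. The second derivative of $t\mapsto\ln\Phi(e^t)$ is bounded for $t<0$, because $\Phi(w)\ge qw/M$. Also $w_s\ge b$, while the lower end of the range of $w$ on $\Sigma$ is $(\frac12+o(1))b$. The contracting box can therefore be chosen of uniform size, even as $b\to0$. This gives the stable full cycle.

We have $KR_*=\eta(1+o(1))$ and $K\Delta/\eta=\tau\eta\,\Delta/\Delta_H$. The additional hypothesis forces $\Delta\ge\Delta_H$, and so gives $2\Delta/R_*-g\ge2\tau\eta(1+\theta/2)$. By (8), the equilibrium is stable.

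(b) and (c). In both parts $\beta$ is bounded below. By Lemma 3, every solution visits $D\le A_0^2\nu^2$.

Suppose first that $\beta\ge\beta_1$, for a large constant $\beta_1$. In the variables $v/\nu$ and $\tilde R=KR/\nu^2$, with time $\nu t$, the planar vector field is uniformly bounded on bounded sets, and $\tilde R'=\delta+2(v/\nu)\tilde R$. After a short fixed rescaled time we therefore have $D\le4A_0^2\nu^2$ and $\tilde R\ge c\delta$. Then

$$
x^2+\delta^2x^6\le C/\delta\le C\max(1,L/\beta_1).
$$

For large $\beta_1$, Lemma 7 gives convergence to the equilibrium.

Now let $\beta\le\beta_1$. We have $x^2\le2L/\omega$ and $\delta^2x^6\le8\beta_1^2L/\omega^3$. By Lemma 7, there is a large $\Omega$ such that any point with $D\le A_0^2\eta$ and $\omega\ge\Omega$ is attracted to the equilibrium. By Proposition 6(i) and (iii), a solution that does not converge to the equilibrium thus returns to $\Sigma$ infinitely often, always with $\omega<\Omega$.

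In (b) this is impossible, because $\Phi(w)-w\ge b-b_c\ge\theta b_c$ for all $w$. In (c), such a solution converges to one of the two cycles associated with $w_s$ and $w_u$. In particular, there are no other cycles. ∎

*Proof of Theorem 2.* Choose $0<y_0\le\frac14$ with $16\beta y_0<\gamma$. By (14), $\{Y\le y_0\}$ is a compact subset of the interior of $Q$. It is simply connected, since $Y$ increases with $|v|$ and has a single minimum in $R$ on $v=0$. It contains the equilibrium, where $Y=O(1/L)$. On this set, (14) and (17) give

$$
\operatorname{div}\ge\gamma\varepsilon-8\beta y_0\varepsilon-O(\varepsilon^{3/2})>0 .
$$

The planar Jacobian at the equilibrium thus has positive trace, and its determinant is $2KR_*(1+o(1))>0$. So the equilibrium is a source of (10), and has a one-dimensional stable manifold in (2). By the Bendixson–Dulac and Poincaré–Bendixson theorems, no other planar orbit stays in $\{Y\le y_0\}$.

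Take a solution outside that stable manifold. By Lemma 3, it visits $D\le A_0^2\eta$. Either $Y\ge y_0$ at that time, or it later attains $Y=y_0$. In the second case, if $D>A^2\eta$ for a large fixed $A\ge A_0$, then (14), (15) and Lemma 3 carry it within $Q$ to $D=A^2\eta$. In all cases it reaches a point with $D\le A^2\eta$ and $Y\ge y_0/2$, where $\omega$ is bounded. By Proposition 6(iii), it then meets $\Sigma$ with $\omega$ below a fixed constant.

Since $\Phi(w)\le qw+b$ and $q<1$, the return map preserves $\{\omega\le\Omega\}$ for large $\Omega$. The solution therefore converges to a cycle associated with a fixed point of $\Phi$, and section III B gives the list. Finally, $b_c>1-q$ exactly when $q\Lambda^2>1$, that is, when $\gamma<\frac2\pi\ln\Lambda$. ∎

*Proof of Theorem 3.* A pulse of size $P$ changes $\xi$ by $O((R+\Delta)|P|)$. By (9), just before and after the pulses considered here, $\hat R=R(1+o(1))$ and $\hat v=v+o(\varepsilon)$.

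(a) After the pulse, $K\hat R=\eta(1+o(1))$ and $\hat v=\alpha\sqrt{2\eta L}\,(1+o(1))$. Hence $Y=\alpha^2+o(1)$. By Lemma 5 and (12), the solution reaches $\Sigma$ with $w=\Phi(\alpha^{-2})+o(1)$. If $\alpha^{-2}<w_u$, this value is below $w_u$ by a fixed margin, and the returns converge to the stable cycle. If $\alpha^{-2}>w_u$, each return increases $w$ by a fixed amount until $\omega\ge\Omega$. Lemma 7 then gives convergence to the equilibrium.

(b) On the stable cycle, (12) gives $\omega\ge b/3$ in the part of the slow phase where $v\ge0$. At the moment of the pulse we therefore have $x^2\le CL/A^2$ and $\delta^2x^6\le CL/A^6$, with $C$ independent of $A$. After the pulse, $|\hat v|\le2\varepsilon$ and $K\hat R=o(\eta)$, and the same bounds on $x$ hold. For large $A$, Lemma 7 applies with $A_1=2$. ∎
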